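# The Size and Complexity of Belief Based Equilibria in Dynamic Information Disclosure Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signal picking game of Tang and Subramanian, a principal commits to one public experiment at a time, and a far-sighted receiver controls a hidden Markov state. Belief based equilibria are found by a backward induction that triangulates the belief simplex at every stage. We ask how complicated the outcome can be when the game is finite, rational, time-homogeneous and fixed, and the horizon $T$ grows. We construct a game in which every solution needs $2^{2^{\Omega(T)}}$ vertices along an arithmetic progression of horizons, and show that $2^{2^{O(T)}}$ vertices always suffice. We also construct a single game in which comparing the principal's equilibrium payoff with a threshold, given the prior and a unary horizon, is complete for alternating exponential time with polynomially many alternations. Finally, we characterize, up to a linear change of time, the binary patterns that equilibrium payoffs can follow as the horizon grows, and deduce that their convergence is undecidable. The lower bounds hold for all exact Perfect Bayesian equilibria with canonical beliefs. The upper bounds use a fixed tie-breaking rule.

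## I. INTRODUCTION

Regulators, platforms and testing agencies often release evidence in installments to someone whose decisions change the system being measured. A disclosure protocol for such a setting is useful only if the participants can work out and store their strategies. In stochastic control, the usual first step is to replace the history with a belief, whose dimension does not grow with time. The resulting strategy is a function on a continuum, however, and a fixed dimension does not guarantee a short description.

Static disclosure problems are solved by taking a concave closure [2], [3]. This approach has been extended to dynamic problems with myopic receivers [4], [5], and particular problems with far-sighted receivers have been solved under full commitment [6]. For a far-sighted receiver and a publicly observed Markov state, the best Markovian commitment is NP-hard to approximate [7], while history-dependent commitments admit an approximation scheme with approximate obedience [8]. Repeated concavification is known to create new vertices [9]. For single-agent control with a unary horizon, the fully observed problem is P-complete and the partially observed problem is PSPACE-complete [10]. With private observations, the team problem is NEXP-complete [11]. Linear hierarchies with a fixed number of levels lead to the polynomial hierarchy [13], [14]. The work closest to ours in method is that of Balaji et al. [12], who simulate straight-line programs by value iteration and obtain EXPTIME-completeness for binary horizons. All of these hardness results are stated with the model as part of the input.

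In this work, we consider the model of Tang and Subramanian [1], where information is symmetric and the principal commits only to the current experiment. They prove that belief based equilibria exist and are described by finite triangulations, but they do not bound the size of these triangulations. As the horizon grows, the value functions appear to converge in one of their examples and have period four in another. We ask what else the backward induction of one fixed game can do.

**Contributions:** We show that every bounded recursion built from linear operations, minima and concave closures is the backward induction of a finite time-homogeneous game (Theorem 1). We use this to find the worst-case order of growth of the triangulations (Theorem 2), the complexity of the equilibrium payoff (Theorem 3), and the possible binary patterns of payoffs across horizons (Theorem 4). In particular, there is one fixed game whose exact equilibrium payoffs cannot be computed in polynomial time. This conclusion needs no complexity-theoretic assumption.

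Several ingredients are classical. Parabolas and circles are approximated by repeated folding in [19], [20], and point sets are lifted to a paraboloid in [21]. We encode tapes by numbers as in [22] and use the doubling arguments of [17], [23]. Our upper bound follows the pattern of [16], [18]. The new steps are the realization of these operations by the incentives of two players, and an exact encoding of relations that survives concavification.

**Organization:** Section I-A gives a motivating example, and Section II states the model. Section III develops the geometric tools. Section IV contains the main results, and Section V illustrates them. We discuss their scope in Section VI and conclude in Section VII. The technical proofs are in the Appendix.

**Notation:** We write $\Delta(\mathcal X)$ for the set of distributions on a finite set $\mathcal X$, and $|z|$ for the $\ell_1$ norm of a vector. The *size* of a rational vector is the largest number of bits in a numerator or denominator of its entries.

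### A. A Motivating Example

**Example 1.** There is one stage and there are two equally likely states. The receiver either stops, which pays both players $0$, or goes. Going pays the receiver $x\in(0,1)$ in state 1 and $-1$ in state 2. It pays the principal $0$ in state 1 and $y>0$ in state 2. The optimal experiment pools state 1 with a fraction $x$ of state 2, and the principal earns $xy/2$.

Now suppose that $x$ and $y$ are continuation payoffs. Single-agent dynamic programming only averages and compares continuation payoffs, whereas persuasion multiplies them. A few stages can therefore double the number of digits in play. We will use these digits as the tape of a machine.

## II. PROBLEM FORMULATION

We recall the model of [1]. A hidden state $X_t\in\mathcal X$ has prior $\hat\pi$ at $t=1$. At each stage $t\le T$, the principal $A$ announces an experiment $\sigma_t:\mathcal X\to\Delta(\mathcal M)$, and both players see its outcome. The receiver $B$ then publicly chooses $U_t\in\mathcal U$, and $X_{t+1}\sim P(X_t,U_t)$. Player $i$ maximizes $\mathbb E\sum_t r^i(X_t,U_t)$. All sets are finite and $|\mathcal M|\ge|\mathcal X|$.

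Unless we say otherwise, a *game* is a tuple $\mathcal G=(\mathcal X,\mathcal U,P,r^A,r^B)$ of rational data that do not depend on time. We write $\mathcal G(\hat\pi,T)$ when the prior and horizon are specified.

**Definition 1 (PBE).** A PBE is a profile of pure, possibly history-dependent, strategies that is sequentially rational under the canonical beliefs of [1]. These beliefs are computed by Bayes' rule from the announced experiments, their outcomes and the actions, both on and off the equilibrium path.

Let $\ell(\pi,u)$ be the law of the next state. The sequential decomposition of [1] sets $V^A_{T+1}=V^B_{T+1}=0$ and

$$
\begin{aligned}
q^i_t(\pi,u)&=\textstyle\sum_x \pi(x)r^i(x,u)+V^i_{t+1}(\ell(\pi,u)),\\
v^B_t(\pi)&=\max_u q^B_t(\pi,u),\\
v^A_t(\pi)&=\max\{q^A_t(\pi,u): q^B_t(\pi,u)=v^B_t(\pi)\},\\
V^i_t&=\mathbb I(v^i_t,\gamma_t).
\end{aligned}\tag{1}
$$

Here $\mathbb I$ denotes linear interpolation, and $\gamma_t$ is any triangulation of $\Delta(\mathcal X)$ for which $\mathbb I(v_t^A,\gamma_t)$ is the concave closure of $v^A_t$. By [1, Theorem 1 and Proposition 1], a solution of (1) exists, and every solution gives a PBE with payoffs $V_1^i(\hat\pi)$. In that PBE, the principal splits the current belief among the vertices of the simplex of $\gamma_t$ that contains it.

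**Definition 2.** A solution of (1) is *lexicographic* if, for every $t$ and $\pi$, this splitting lexicographically maximizes $(\mathbb E v^A_t,\mathbb E v^B_t)$ among finitely supported distributions of posteriors with mean $\pi$.

By backward induction, all lexicographic solutions have the same value functions.

We write $\mathrm{AEXP}(\mathrm{poly})$ for the class of languages decided by alternating Turing machines [15] in time $2^{\mathrm{poly}}$ with polynomially many alternations. It lies between NEXP and EXPSPACE. It has complete problems under polynomial-time reductions, such as the first-order theory of real addition [16].

## III. BACKGROUND: CONCAVE FUNCTIONS AND GRIDS

Let $\mathcal C$ be the class of functions on orthants $\mathbb R^d_+$ that are minima of finitely many linear functions. Such functions are positively homogeneous and superadditive. Put $\|F\|=\max_{|z|=1}|F(z)|$. For a continuous, positively homogeneous, piecewise linear function $h$, let

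$$\operatorname{cav}h(z)=\max\Big\{\sum_m h(z^m): z=\sum_m z^m,\ z^m\ge0\Big\}.$$

This is the smallest member of $\mathcal C$ above $h$, and $d$ summands suffice to attain the maximum.

**Definition 3.** A *basic operation* maps $F_1,\dots,F_k\in\mathcal C$ to

$$H=\operatorname{cav}\,\min_{1\le j\le J} h_j,\qquad h_j(z)=e_j\cdot z+\sum_{i=1}^k\omega_{ji}F_i(D_iz).\tag{2}$$

Its parameters are rational vectors $e_j$, nonnegative rational matrices $D_i$, and rational numbers $\omega_{ji}$ of either sign.

We identify $F$ on $\mathbb R_+^{1+d}$ with the function $f(x)=F(1,x)$ on $\mathbb R^d_+$. A number $\varepsilon$ is then the member $z_0\mapsto\varepsilon z_0$ of $\mathcal C$. A basic operation with this input can use both the constant $\varepsilon$ and the functions $\varepsilon x_i$.

**Lemma 1.** (a) The *join* $\operatorname{cav}\max\{f,g\}$ of $f,g\in\mathcal C$ is obtained by two basic operations.

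(b) For every $C$, a fixed list of basic operations maps each $f\in\mathcal C$ with $\|f\|\le C$ to its *partial maximum* $x\mapsto\max_{y\in[0,1]}f(x,y)$.

*Proof.* See Appendix A. ∎

**Definition 4.** A *program* consists of a tuple $F^0=(F^0_1,\dots,F^0_k)$ in $\mathcal C$ with rational coefficients, and a fixed finite list of basic operations, joins and partial maxima. One *round* applies the list to $F^n$, with later operations allowed to use earlier results, and returns $k$ designated results as $F^{n+1}$. The domain of $F_i^n$ does not depend on $n$. The program is *bounded* if $\sup_{n,i}\|F^n_i\|<\infty$.

Each operation maps bounded sets to bounded sets. Hence the intermediate results of a bounded program are uniformly bounded, and by Lemma 1 the program can be written with basic operations only.

Our first program approximates a parabola. Fix a power of two $N_0\ge2$ and put

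$$N_{n+1}=2N_n^2,\qquad \Gamma_n=\{0,\tfrac1{N_n},\dots,1\},\qquad \varepsilon_n=\frac1{4N_n^2},\qquad\delta_n=\varepsilon_n^2=\varepsilon_{n+1}.$$

The grids $\Gamma_n$ are nested, and $N_n\ge2^{2^n}$. Let $\varphi(x)=x(1-x)$, and let $\tau_b(x)=\varphi(x)+(x-b)^2$ be its tangent at $b$. On $\mathbb R_+$, define $\varphi_n^+=\min_{b\in\Gamma_n}\tau_b$. Let $\varphi_n^-$ interpolate $\varphi$ linearly between the points of $\Gamma_n$, and equal $1-x$ for $x\ge1$.

**Lemma 2.** A bounded program generates $(\varepsilon_n,\varphi_n^+,\varphi_n^-)$.

*Proof.* See Appendix A. ∎

Next we represent relations on these grids.

**Definition 5.** A *relational recursion* is a finite list of relation symbols $R_i$ of arities $d_i\ge0$, each with a first-order formula $\psi_i$ in $d_i$ free variables. The atoms are relation symbols applied to variables, and inequalities $\alpha\cdot x\ge\alpha_0$ with integer coefficients and $\max_j|\alpha_j|\le N_0$. Set $R_i^0=\emptyset$. Let $R_i^{n+1}\subseteq\Gamma_n^{d_i}$ be the set defined by $\psi_i$ when variables range over $\Gamma_n$ and each $R_j$ is read as $R_j^n$.

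Write $\Phi(a)=\sum_j\varphi(a_j)$.

**Lemma 3.** For every relational recursion, there is a bounded program whose $n$th tuple contains, for each relation $R$ of arity $d$, a function $\rho^n$ with

$$\rho^n(a)=\begin{cases}\Phi(a)+\delta_n/2,&a\in R^n,\\ \Phi(a)-\delta_n/2,&a\in\Gamma_n^d\setminus R^n.\end{cases}$$

*Proof.* See Appendix A. ∎

Finally, consider a one-tape alternating machine with alphabet $\{0,1\}$ and blank $0$, in which every non-halting configuration has a successor. This normal form costs a polynomial slowdown and no additional alternations. A configuration has one of four *types*: existential, universal, accepting or rejecting. A *block* of a computation path is a maximal run of non-halting configurations of one type.

We code a configuration as $a=(s,l,r)$. The number $s\in\Gamma_0$ names the control state and the scanned bit, with $N_0$ chosen large enough. The binary digits of $l,r\in[0,1)$ are the two halves of the tape, read outward from the head.

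**Lemma 4.** For every such machine, there is a relational recursion with a ternary relation $W$ that has the following property. Suppose that the nonblank cells of a configuration $a_0$ are within distance $2^p$ of the head. Suppose also that every path from $a_0$ halts within $2^p$ steps and has at most $p$ blocks. Then, for all $n\ge3p+2$, we have $a_0\in W^n$ if and only if the machine accepts from $a_0$.

*Proof.* See Appendix A. ∎

## IV. MAIN RESULTS

Our first result turns programs into games.

**Theorem 1.** For every bounded program, there are a game $\mathcal G$, an integer $c\ge3$ and sets of states $\mathcal Y_1,\dots,\mathcal Y_k$, with $\mathcal Y_i$ indexing the coordinates of $F_i^n$, such that the following holds. For every $n\ge1$ and every $\hat\pi\in\Delta(\mathcal Y_i)$, every PBE of $\mathcal G(\hat\pi,cn)$ pays $F^n_i(\hat\pi)$ to both players. Moreover, from these priors, the payoffs of all strategy profiles are bounded uniformly in the horizon.

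*Proof Outline.* Each basic operation takes three stages. The difficulty is that (2) has negative coefficients, while a continuation game can only be entered with nonnegative probability. We let the principal name a common payoff $w$ by mixing a costly token state into the posterior. The receiver can accept it, or make one of $J$ challenges that hurt the principal. Challenge $j$ slightly perturbs the probabilities of the continuation games, so that the receiver's gain is proportional to $w-h_j(z)$, after normalization. The best acceptable claim is therefore $\min_jh_j(z)$, and splitting the belief yields the concave closure. The details are in Appendix B. ∎

The next proposition supplies all of our upper bounds. It also allows time-varying data.

**Proposition 1.** Consider an instance of description length $L$ with at most $k\ge2$ states per stage and horizon $T$. It has a lexicographic solution in which every vertex of every $\gamma_t$ has size at most $k^{O(T)}L$. For a rational threshold $\theta$ included in the input, an alternating machine decides whether $V_1^A(\hat\pi)\ge\theta$ in time $(k^TL)^{O(1)}$ with $O(T)$ alternations.

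*Proof.* See Appendix B. ∎

**Theorem 2.**

(a) There are a game and an integer $c$ such that, for every $n\ge1$ and every solution of (1) with $T=cn$, the triangulation $\gamma_1$ has more than $2^{2^n}$ vertices.

(b) There are a game, a prior and an integer $c$ with the following property. For every $n\ge1$ and every PBE with $T=cn+1$, with probability above $1/2$ the first posterior has a rational coordinate whose reduced denominator exceeds $2^{2^n}$.

(c) Every fixed game has, for each $T$, a solution whose triangulations have $2^{2^{O(T)}}$ vertices, each of size $2^{O(T)}$.

*Proof.* Apply Theorem 1 to the program of Lemma 2.

(a) On one edge of $\Delta(\mathcal X)$, the function $V_1^A$ is the homogeneous form of $\varphi_n^-$. It has a kink at $(1,x)/(1+x)$ for each $x\in\Gamma_n\setminus\{0\}$. These $N_n$ points and the endpoints of the edge must all be vertices of $\gamma_1$.

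(b) Add two equally likely initial states, 1 and 2, with actions *stop* and *go*. Stopping pays nothing now or later. Going pays the principal $1$ immediately. In state 1, going leads to the state from which both players get $\varepsilon_n$. In state 2, going pays the receiver $-1$, with no later rewards.

Let $z_1,z_2$ be the joint probabilities of a message and the two states. Going is worth $\varepsilon_nz_1-z_2$ to the receiver and $(1+\varepsilon_n)z_1+z_2$ to the principal. The principal thus gets at most $(1+2\varepsilon_n)/2$. She can approach this bound while giving the receiver strict incentives, so she gets exactly this amount in every PBE. Equality requires that the messages followed by *go* carry all the mass of state 1, and that each satisfies $z_2=\varepsilon_nz_1$. Hence, with probability $(1+\varepsilon_n)/2$, the posterior of state 2 is $1/(4N_n^2+1)$.

(c) This follows from Proposition 1 by counting the rational vectors of a given size. ∎

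**Theorem 3.**

(a) There is a game $\mathcal G^*$ for which the following problem is $\mathrm{AEXP}(\mathrm{poly})$-complete: given a rational prior, a unary horizon and a rational $\theta$, decide whether $V_1^A(\hat\pi)\ge\theta$ in a lexicographic solution. Hardness holds on instances in which all PBE have the same payoffs. Membership holds even when the game is part of the input.

(b) There are fixed sets $\mathcal X,\mathcal U$ and a fixed bound on rewards for which the following promise problem is $\mathrm{AEXP}(\mathrm{poly})$-hard: given a game, a prior and a unary horizon, decide whether the principal gets more than $1$ in every PBE or exactly $0$ in every PBE.

*Proof.* (a) Membership is Proposition 1. For hardness, fix a machine for a complete language. Apply Lemma 4, Lemma 3 and Theorem 1 to obtain $\mathcal G^*$.

An input word gives an initial configuration $a_0$ and a polynomially bounded $p$ as in Lemma 4. Put $n=3p+2$ and $T=cn$. On the four states that belong to the function $\rho^n$ of $W$, put

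$$\hat\pi=\frac{(1,a_0)}{1+|a_0|},\qquad\text{and let}\qquad\theta=\frac{\Phi(a_0)}{1+|a_0|}.$$

These data are computable in polynomial time. Every PBE pays both players $\theta\pm\delta_n/(2+2|a_0|)$, with the plus sign exactly when the word is accepted.

(b) Add one stage and one known initial state with two actions. *Out* pays nothing now or later. *In* pays the receiver $-\theta$ and the principal $1-\theta$, and draws the next state from the prior in (a). Note that $0\le\theta\le1$. The receiver strictly prefers *in* if the word is accepted, and the principal then gets more than $1$. Otherwise the receiver strictly prefers *out*. ∎

Since $\mathrm P\ne\mathrm{EXP}\subseteq\mathrm{AEXP}(\mathrm{poly})$, neither problem has a polynomial-time algorithm.

### A. Extension

We now fix the prior as well, so that only the horizon varies.

**Theorem 4.** For a binary sequence $(\beta_m)_{m\ge1}$, the following are equivalent.

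(i) An alternating machine decides whether $\beta_m=1$, on input $1^m$, in time $2^{O(m)}$ with $O(m)$ alternations.

(ii) There are a game, a rational prior and an integer $c\ge2$ such that, for every $T\ge2$ and every PBE, the principal gets more than $1$ if $T=cm+1$ with $\beta_m=1$, and gets $0$ otherwise.

*Proof Outline.* Proposition 1 shows that (ii) implies (i). For the converse, we add a slow clock to the recursion of Lemma 4. The clock writes the machine's input from the number of rounds that have elapsed. The details are in Appendix B. ∎

**Corollary 1.** No algorithm decides, given a game and a rational prior, whether the principal's equilibrium payoff converges as $T\to\infty$. This holds even under the promise that this payoff is unique for every $T\ge2$.

*Proof.* Given a Turing machine, let $\beta_m=1$ if it halts within $m$ steps. The construction in Theorem 4 is effective, since the time bound and all the norm bounds are explicit. The resulting payoff is unique for each $T\ge2$, and it converges exactly when the machine never halts. ∎

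## V. EXAMPLES

**Example 2.** With $N_0=2$, the first five rounds of Lemma 2 give

$$N_n=8,\quad 128,\quad 2^{15},\quad 2^{31},\quad 2^{63}.$$

In the game of Theorem 2(a), an implementation of (1) that lists its triangulations must therefore store more than $2^{63}$ vertices at horizon $5c$. No choice of tie-breaking avoids this.

**Example 3.** Trial division decides whether $m$ is prime within the bounds of Theorem 4(i). Hence there are a fixed game and prior in which, for $T\ge2$, the principal has a positive equilibrium payoff exactly when $(T-1)/c$ is a prime. This payoff sequence is neither convergent nor eventually periodic, in contrast with the behavior reported in Examples 2 and 3 of [1].

## VI. DISCUSSION

Our lower bounds concern exact equilibria. The receiver responds to payoff differences of order $\delta_n$, which are doubly exponentially small. Theorem 3(b) shows that the payoff of an exact equilibrium is hard to approximate. It says nothing about the difficulty of finding an approximate equilibrium. The construction also uses exact equalities between the players' rewards, so we make no claim about generic games.

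The number of states in our games is a large constant that we have not tried to reduce. Theorem 2(a) does need more than two states. With two states, $\nu$ vertices of $\gamma_{t+1}$ pull back to at most $|\mathcal U|\nu$ breakpoints, and the receiver's best response changes fewer than $|\mathcal U|$ times between consecutive breakpoints. Thus $2^{O(T)}$ vertices suffice in that case.

## VII. CONCLUSION AND FUTURE WORK

We showed that the backward induction of a fixed signal picking game can run any bounded program on concave functions. Although the canonical belief has fixed dimension, an equilibrium belief can require exponentially many digits, and the triangulations can require doubly exponentially many vertices. We also obtained matching complexity bounds for the exact equilibrium payoff under lexicographic tie-breaking.

Two problems remain open. The first is to find the smallest number of states that allows doubly exponential growth. The second is to determine what happens when the state is uncontrolled and the receiver only decides when to stop, as in the numerical examples of [1].

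## APPENDIX

### A. Proofs of Background Results

*Proof of Lemma 1.* (a) The function $\min\{f,g\}$ is concave, so it is the result of one basic operation. The join is $\operatorname{cav}(f+g-\min\{f,g\})$.

(b) We may take $C$ rational. Let $F(z,y)$ be the homogeneous form of $f$, and let $H$ be the join of $F$ and the linear function $-C|z|$. In an optimal decomposition of $(z,y)$, merge the summands at which $F$ attains the maximum. By superadditivity, for some $z'\le z$ and $y'\le y$,

$$H(z,y)\le F(z',y')-C|z-z'|\le F(z',y')+F(z-z',0)\le F(z,y').$$

Conversely, the decomposition $(z,y')+(0,y-y')$ shows that $H(z,y)\ge F(z,y')$ for every $y'\in[0,y]$. Thus $H(z,y)=\max_{0\le y'\le y}F(z,y')$. Substituting $y=z_0$ gives the partial maximum. ∎

*Proof of Lemma 2.* Write $\varepsilon=\varepsilon_n$. For $g\in[0,1]$,

$$\max_{b\in[0,1]}\big[\varepsilon b+\min\{0,g-b\}\big]=\varepsilon g.\tag{3}$$

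Taking $g=\varepsilon$ produces $\varepsilon_{n+1}$. We claim that

$$\varphi^\pm_{n+1}(x)=\max_{y,b\in[0,1]}\Big[\min\{\varphi_n^+(x)-\varepsilon y,\ \varphi_n^-(x)+\varepsilon y\}+\varepsilon b+\min\{0,\varphi_n^\pm(y)-b\}\Big].\tag{4}$$

The bracket is a minimum of four concave functions of the form $h_j$ in (2), so it is the result of a basic operation. On $[0,1]$, the functions $\varphi_n^\pm$ are 1-Lipschitz and take values in $[0,1]$. By (3), maximizing over $b$ turns the last two terms into $\varepsilon\varphi^\pm_n(y)$.

For $x\in[0,1]$, let $Z=Z_n(x)=2N_n\operatorname{dist}(x,\Gamma_n)\in[0,1]$. Then

$$\varphi_n^+(x)=\varphi(x)+\varepsilon Z^2,\qquad \varphi_n^-(x)=\varphi(x)-\varepsilon Z(2-Z).\tag{5}$$

The first minimum in (4) therefore equals $\varphi(x)-\varepsilon\varphi(Z)-\varepsilon|y-Z|$. By the Lipschitz bound, $y=Z$ is optimal, and the right side of (4) is

$$\varphi(x)+\varepsilon\,(\varphi_n^\pm-\varphi)(Z_n(x)).$$

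The sawtooth $Z_n$ starts at $0$ and has $2N_n$ linear pieces of equal length, each mapping onto $[0,1]$. Hence $Z_n\circ Z_n$ has $4N_n^2=2N_{n+1}$ such pieces and equals $Z_{n+1}$. Now (5) and $\varepsilon^2=\varepsilon_{n+1}$ give (4) on $[0,1]$.

For $x\ge1$, both $\varphi_n^\pm(x)$ equal $1-x$. Since $\varphi_n^\pm(y)\le y$, with equality at $0$, the right side of (4) is also $1-x$.

The program is bounded because $\varepsilon_n\le1$ and $|\varphi_n^\pm(x)|\le1+x$. ∎

*Proof of Lemma 3.* We run the program of Lemma 2 alongside the construction below. By (3), the numbers $\delta_n$ and $\delta_{n+1}$ are also available in round $n$. Put

$$s_n(x)=\min\{\varphi_n^-(x),2-2x\},\qquad S_n(x)=\sum_js_n(x_j),\qquad\tau_a(x)=\sum_j\tau_{a_j}(x_j).$$

We omit the index $n$ until Step 5.

For $b\in\Gamma$, the function $\tau_b-s$ is convex and vanishes at $b$. It grows at rate at least $1/N$ as $x$ leaves $b$ in any direction within $\mathbb R_+$. Hence, for $a\in\Gamma^d$ and $x\in\mathbb R^d_+$,

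$$S(a)=\tau_a(a)=\Phi(a),\qquad S(x)\le\tau_a(x)-|x-a|/N.\tag{6}$$

Say that $f\in\mathcal C$ *encodes* $R\subseteq\Gamma^d$ if:

- (E1) $S-\delta\le f\le S$ on $\mathbb R_+^d$;
- (E2) $f(a)=S(a)$ for every $a\in R$;
- (E3) $f\le\tau_a-\delta$ on $\mathbb R^d_+$ for every $a\in\Gamma^d\setminus R$.

By (E1) and (E3), $f(a)=S(a)-\delta$ for $a\in\Gamma^d\setminus R$. If a function $h$ satisfies (E1)–(E3), then so does $\operatorname{cav}h$, because the upper bounds are concave. It therefore suffices to check these conditions before taking a concave closure.

**Step 1: Atoms.** Let $R=\{a:\alpha\cdot a\ge\alpha_0\}$. Take the join of $S-\delta$ and $\min\{S,\ S+\varepsilon(\alpha\cdot x-\alpha_0)\}$. Conditions (E1) and (E2) are immediate. If $a\notin R$, then $\alpha\cdot a-\alpha_0\le-1/N$. Since $\varepsilon\max_j|\alpha_j|\le1/N$, inequality (6) gives

$$S(x)+\varepsilon(\alpha\cdot x-\alpha_0)\le\tau_a(x)-\varepsilon/N\le\tau_a(x)-\delta.$$

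Also $S-\delta\le\tau_a-\delta$, so (E3) holds.

**Step 2: Unions and extra variables.** The join of two encodings encodes the union. If $f$ encodes $R$, then $f(x)+s(y)$ encodes $R\times\Gamma$. Variables can be permuted freely.

**Step 3: Complements.** Let $f$ encode $R$, and put $h=2S-f-\delta$. Then $h$ satisfies (E1), and $h(a)=S(a)$ for $a\in\Gamma^d\setminus R$. Fix $a\in R$. We claim that

$$S(x)-f(x)\le\delta N|x-a|\quad\text{for all }x\in\mathbb R^d_+.\tag{7}$$

Let $\lambda=N\max_j|x_j-a_j|$. If $\lambda=0$ or $\lambda\ge1$, then (7) follows from (E2) or (E1). Otherwise put $x'=a+(x-a)/\lambda$. Each coordinate of $x'$ is within $1/N$ of the grid point $a_j$, and is below $a_j$ only if $a_j>0$. Thus $x'\ge0$, and $S$ is affine on the segment $[a,x']$. On this segment, $S-f$ is convex, equals $0$ at $a$, and is at most $\delta$ at $x'$. So it is at most $\lambda\delta$ at $x$, which proves (7).

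Since $\delta N\le1/N$, inequalities (6) and (7) give

$$h(x)\le S(x)+\delta N|x-a|-\delta\le\tau_a(x)-\delta.$$

Therefore $\operatorname{cav}h$ encodes $\Gamma^d\setminus R$.

**Step 4: Projections.** Let $f(x,y)$ encode $R\subseteq\Gamma^{d+1}$. Put

$$g=\operatorname{cav}\big[f(x,y)-\varphi^+(y)\big],\qquad f'(x)=\max_{y\in[0,1]}g(x,y).$$

Since $s\le\varphi^+$, the bracket is at most $S(x)$. At $y=0$ it is at least $S(x)-\delta$. This gives (E1) for $f'$. At $(a,b)\in R$ the bracket equals $S(a)$, which gives (E2).

Suppose that $a\in\Gamma^d$ is not in the projection of $R$. Then $f(x,y)\le\tau_a(x)+\tau_b(y)-\delta$ for every $b\in\Gamma$. Minimizing over $b$ shows that the bracket is at most $\tau_a(x)-\delta$. This gives (E3), so $f'$ encodes the projection.

**Step 5: Refining the grid.** Let $f$ encode $R$ at level $n$. We show that the join of $f$ and $S_{n+1}-\delta_{n+1}$ encodes the same set at level $n+1$. Conditions (E1) and (E2) follow from $S_n\le S_{n+1}$, with equality on $\Gamma_n^d$. For $a\in\Gamma_n^d\setminus R$, condition (E3) follows from $\delta_{n+1}\le\delta_n$.

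Any remaining $a$ has a coordinate $b\in\Gamma_{n+1}\setminus\Gamma_n$. The function $\tau_b-s_n$ is linear between the points of $\Gamma_n$ and increasing beyond $1$. At $x\in\Gamma_n$ it equals $(x-b)^2\ge N_{n+1}^{-2}\ge\delta_{n+1}$. Hence $f\le S_n\le\tau_a-\delta_{n+1}$, which gives (E3).

**Step 6: The program.** The function $S_0-\delta_0$ encodes the empty relation. Write each $\psi_i$ using only $\vee$, $\neg$ and $\exists$, and use equalities to remove repeated variables from relation atoms. Steps 1–5 give a list of operations, independent of $n$, that maps encodings of the $R_i^n$ at level $n$ to encodings of the $R_i^{n+1}$ at level $n+1$. For each encoding $f$, we also keep $\rho^n=f+\delta_n/2$ in the tuple. The program is bounded by (E1). ∎

*Proof of Lemma 4.* A right move that writes the bit $b$ and next scans the bit $b'$ is described by

$$2l'=l+b,\qquad 2r=r'+b',\qquad r'<1,$$

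together with the values of $s$ and $s'$. Left moves are symmetric. A finite disjunction gives a formula $\mathrm{Step}(a,a')$ which, for a configuration $a$, holds exactly when $a'$ is a successor of $a$. Let $\mathrm{Same}(a,a')$ say that the two types agree. Define

$$
\begin{aligned}
R(a,a')\ \leftarrow\ &\mathrm{Step}(a,a')\ \vee\ \exists a''\,[R(a,a'')\wedge\mathrm{Same}(a,a'')\wedge R(a'',a')],\\
W(a)\ \leftarrow\ &[a\text{ accepting}]\ \vee\ \big[a\text{ existential}\wedge\exists a'\,(E(a,a')\wedge W(a'))\big]\\
&\vee\ \big[a\text{ universal}\wedge\forall a'\,(E(a,a')\to W(a'))\big],
\end{aligned}
$$

where $E$ abbreviates $R\wedge\neg\mathrm{Same}$.

In every configuration reachable from $a_0$, the numbers $l$ and $r$ have at most $2^{p+1}$ binary digits. So all these configurations lie in $\Gamma_n^3$ for $n\ge p+1$.

Let $a$ be reachable. By induction on $n$, $R^n(a,a')$ implies that there is a path of positive length from $a$ to $a'$ in which every configuration before $a'$ has the type of $a$. By induction on $j$, every such path of length at most $2^j$ is recorded in $R^n$ for all $n\ge p+2+j$. Thus, for $n\ge2p+2$, the relation $E^n(a,\cdot)$ lists exactly the configurations at which a path from $a$ first changes type.

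It follows by induction on $j$ that, for $n\ge2p+2+j$, the relation $W^n$ is correct at every reachable configuration from which all paths have at most $j$ blocks. Taking $j=p$ completes the proof. ∎

### B. Proofs of Main Results

Our games have an absorbing *sink* with zero rewards. The other states are partitioned into *modes*. Each mode has its own list of actions, and we obtain a common action set by duplicating actions. Rewards that we do not specify are zero, and probability mass that we do not assign goes to the sink.

A mode *has value $F$ at depth $T$* if the following holds. For every prior supported on the mode and the sink, with restriction $z$ to the mode, every PBE of the $T$-stage game pays $F(z)$ to both players.

The continuation of a PBE after any history is a PBE of the shorter game, with the canonical belief as its prior. Values can therefore be used as continuation payoffs, including after deviations.

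We describe an experiment by the decomposition $z=\sum_mz^m$, where $z^m(x)=z(x)\sigma(m|x)$. Any decomposition with at most $|\mathcal M|$ terms is feasible. By homogeneity, expected payoffs are sums of payoffs evaluated at the vectors $z^m$.

**Lemma 5.** Fix a basic operation (2), a bound $C$, and modes $\mu_1,\dots,\mu_k$. One can add three modes, depending only on these data, with the following property. Whenever each $\mu_i$ has a value $F_i\in\mathcal C$ at depth $T$ with $\|F_i\|\le C$, the new *entry* mode has value $H$ at depth $T+3$.

*Proof.* We may assume that $C$ is rational and, by adding a dummy input, that $k\ge1$. After rescaling the $\omega_{ji}$, we may assume that the columns of each $D_i$ sum to at most $1$. Let $z$ range over $\mathbb R^d_+$, and put

$$G_i(z)=F_i(D_iz),\qquad G=\frac1{2k}\sum_iG_i,\qquad g_j=2h_j,\qquad g=\min_jg_j.$$

Then $\|G_i\|\le C$. Choose a rational $K$ such that $K>C+\|g\|$ for all inputs of norm at most $C$. Choose a rational $\eta>0$ so small that

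$$p_{ji}=\frac{1+\eta}{2k}-2\eta\,\omega_{ji}\in[0,1/k]\quad\text{for all }j,i.$$

**Step 1: The sorting mode.** Its states are the pairs $(i,x)$ with $i\le k$ and $x\le d$, and its actions are $1,\dots,k$. In the states $(i,\cdot)$, action $i$ moves to $\mu_i$ according to $D_i$. In the other states of the mode, it pays both players $-C$.

At depth $T+1$ and at a vector $(y_1,\dots,y_k)$, action $i$ gives both players

$$G_i(y_i)-C\sum_{i'\ne i}|y_{i'}|\le\sum_{i'}G_{i'}(y_{i'}).$$

The right side is superadditive, so no experiment yields more than its value at the prior. Revealing the index $i$ attains this value, since the receiver maximizes the common payoff. Hence this mode has value $\sum_iG_i(y_i)$ at depth $T+1$.

**Step 2: The audit mode.** It has $d$ data states and one token state. We write a vector on it as $(z,\zeta)$, where $\zeta$ is the mass of the token, and put

$$w=K|z|-2K\zeta+G(z).$$

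The actions, and their payoffs at depth $T+2$, are as follows.

- *Accept* pays both players $K$ in a data state and $-2K$ in the token state. Data state $x$ moves to each sorting state $(i,x)$ with probability $1/(2k)$. Both players get $w$.
- *Challenge $j$* gives the receiver the linear stage reward $(1+\eta)(K|z|-2K\zeta)-2\eta\,e_j\cdot z$. It pays the principal $-K$ in every state of the mode. Data state $x$ moves to $(i,x)$ with probability $p_{ji}$. The receiver gets $w+\eta(w-g_j(z))$, and the principal gets at most $-(K-C)|z|-K\zeta$.
- *Discard* pays both players $-K$ in a data state and $0$ in the token state. Both players get $-K|z|$.

We claim that, from a prior of the form $(z,|z|)$, every PBE pays both players $\operatorname{cav}g(z)$.

For the upper bound, consider a message $(z^m,\zeta^m)$. If the receiver accepts, then no challenge is profitable, so $w\le g(z^m)$. If he discards, the principal gets $-K|z^m|\le g(z^m)$. If he challenges and $(z^m,\zeta^m)\ne0$, the principal gets strictly less than $g(z^m)$. Her total is therefore at most $\sum_mg(z^m)\le\operatorname{cav}g(z)$.

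For the lower bound, take a decomposition of $z$ into at most $d$ nonzero vectors $z^m$ that attains $\operatorname{cav}g(z)$. For $\kappa>0$, attach to $z^m$ the token mass

$$\zeta^m=\frac{K|z^m|+G(z^m)-g(z^m)}{2K}+\kappa|z^m|.$$

The fraction lies strictly between $0$ and $|z^m|$. For small $\kappa$, the masses $\zeta^m$ therefore sum to less than $|z|$. Put the remaining token mass into one more message.

At message $m$, we have $w=g(z^m)-2K\kappa|z^m|$. This is below every $g_j(z^m)$ and, for small $\kappa$, above $-K|z^m|$. So accepting is strictly optimal. At the last message, discarding pays the receiver $0$, and all other actions pay him a negative amount. The principal thus secures $\operatorname{cav}g(z)-2K\kappa|z|$, however the receiver breaks ties.

Letting $\kappa\to0$ shows that the principal gets exactly $\operatorname{cav}g(z)$ in every PBE. By the strict inequality in the upper bound, no nonzero message is challenged on the equilibrium path. The remaining actions pay the two players equally, which proves the claim.

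**Step 3: The entry mode.** It has $d$ states and one action. State $x$ moves to data state $x$ or to the token state of the audit mode, each with probability $1/2$. By Step 2, a message $z^m$ is worth $\operatorname{cav}g(z^m/2)=H(z^m)$ to both players. Since $H$ is superadditive, the entry mode has value $H$ at depth $T+3$. ∎

*Proof of Theorem 1.* Write the program with basic operations only, and let the rational number $C$ bound all its tuples.

**Step 1: Initialization.** Every mode has value $0$ at depth $0$, so we need a program that starts from the zero tuple. Add a component $\iota$ on $\mathbb R_+$ that starts at $0$ and is set to the identity at the end of every round. Begin every round by replacing $F_i$ with

$$\min\big\{F_i(z)+2C(|z|-\iota(|z|)),\ \ F^0_i(z)+2C\iota(|z|)\big\}.$$

This is a basic operation, because $F_i^0$ is a fixed minimum of rational linear functions. It returns $F_i^0$ when $F_i=0$ and $\iota=0$. It returns $F_i$ when $\iota$ is the identity. Started from zero, the new program therefore produces $F^n$ after $n\ge1$ rounds.

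**Step 2: Wiring.** The identity on $\mathcal C$ is a basic operation. Using it to copy results, arrange one round in $\lambda$ layers, so that each layer reads only the preceding one. The last layer holds the new tuple, and the first layer reads the last.

Replace every operation by the three modes of Lemma 5, using a bound valid for all intermediate results. The modes $\mu_i$ of an operation are the entry modes of its inputs. This defines one finite time-homogeneous game.

Put $c=3\lambda$. By Lemma 5 and induction over layers and rounds, the entry modes of the last layer have values $F_i^n$ at depth $cn$. These modes are the sets $\mathcal Y_i$.

**Step 3: Bounded payoffs.** Until absorption, play cycles through entry, audit and sorting modes. From an entry mode it reaches the token state with probability $1/2$, and every action then leads to the sink. Under any strategies, the expected number of stages before absorption is thus at most $6$. All payoffs are at most $6\max_{i,x,u}|r^i(x,u)|$ in absolute value. ∎

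*Proof of Proposition 1.* We first construct the solution.

**Induction Invariant:** The solution is lexicographic from stage $t$ on. The vertices of $\gamma_t$, and the values of $V_t^A$ and $V_t^B$ at them, have size at most $b_t$.

**Induction Base:** At $T+1$, take the trivial triangulation.

**Induction Step:** By Cramer's rule, the facet equations of the maximal simplices of $\gamma_{t+1}$, and the linear pieces of the $V_{t+1}^i$, have size $k^{O(1)}b_{t+1}$. Cut the belief simplex by two families of hyperplanes:

- the preimages of these facet hyperplanes under the maps $\ell(\cdot,u)$;
- the hyperplanes on which a linear piece of some $q^B_t(\cdot,u)$ equals a linear piece of some $q_t^B(\cdot,u')$.

Let $\mathcal P$ be the vertex set of the resulting subdivision. By Cramer's rule again, the points of $\mathcal P$ and the values of the $q^i_t$ at them have size at most $b_t:=k^{O(1)}(b_{t+1}+L)$.

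Any belief $\pi$ lies in the relative interior of some face of the subdivision. All the $q_t^i(\cdot,u)$ are linear on that face, and every best response at $\pi$ remains a best response throughout the face. Writing $\pi=\sum_j\lambda_jp_j$ in terms of the vertices of the face, we obtain

$$v^A_t(\pi)\le\sum_j\lambda_jv_t^A(p_j),\qquad v_t^B(\pi)=\sum_j\lambda_jv^B_t(p_j).$$

For each $\kappa>0$, the concave closure of $v_t^A+\kappa v_t^B$ is therefore the upper convex hull of its values on $\mathcal P$. Triangulate the upper faces, as in the proof of [1, Lemma 3]. This expresses the closure as the interpolation of $v_t^A+\kappa v_t^B$ over a triangulation with vertices in $\mathcal P$.

There are finitely many such triangulations, so one of them, $\gamma_t$, serves for a sequence $\kappa\downarrow0$. Along this sequence, every distribution of posteriors with mean $\pi$ satisfies

$$\mathbb I(v_t^A,\gamma_t)(\pi)-\mathbb Ev_t^A\ \ge\ \kappa\big(\mathbb Ev_t^B-\mathbb I(v_t^B,\gamma_t)(\pi)\big).$$

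Letting $\kappa\downarrow0$ shows that the left side is nonnegative. If it is zero, then $\mathbb Ev_t^B\le\mathbb I(v_t^B,\gamma_t)(\pi)$. Thus $\gamma_t$ is admissible in (1) and is lexicographic. The recursion for $b_t$ gives $b_t\le k^{O(T)}L$.

**The algorithm.** We describe how to verify a claim $(V^A_t,V^B_t)(\pi)=\alpha$. For $t=T+1$, check that $\alpha=0$.

For $t\le T$, call a *split* any affinely independent list of at most $k$ beliefs $p_j$, of size at most $b_t$, whose convex hull contains $\pi$. Its weights $\lambda_j$ are determined by $\pi$. A *table* lists claimed values of $(V_{t+1}^A,V_{t+1}^B)$ at all the points $\ell(p_j,u)$. From a split and a table, (1) computes a *score* $\sum_j\lambda_j(v_t^A,v_t^B)(p_j)$.

By the construction above, the claim is true if and only if both of the following hold:

- some split has a correct table and score $\alpha$;
- every split has a correct table and score lexicographically at most $\alpha$.

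The machine branches universally between these two conditions. It chooses the split existentially in the first case and universally in the second, and then guesses the table. After checking the score, it universally selects one entry of the table and verifies it recursively.

Each stage uses a bounded number of alternations, and all numbers involved have size $k^{O(T)}L$. To decide the threshold question, guess the value at $\hat\pi$, compare it with $\theta$, and verify it. ∎

*Proof of Theorem 4.* Suppose that (ii) holds. A lexicographic solution gives a PBE, so $\beta_m=1$ exactly when $V_1^A(\hat\pi)\ge1$ at horizon $cm+1$. Proposition 1 then gives (i).

Now suppose that (i) holds. Put the machine in the normal form of Section III, with its head starting on the blank just left of the input. The input $1^m$ gives the configuration $(s_0,0,1-2^{-m})$. Choose an integer $\kappa_0\ge1$ such that Lemma 4 applies with $p=\kappa_0m$ for all $m\ge1$, and put $\kappa=3\kappa_0+3$.

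**Step 1: The clock.** Add unary relations $I_1,\dots,I_\kappa$ and a nullary relation $O$, defined by

$$
\begin{aligned}
I_1(r)\ &\leftarrow\ [2r=1\wedge\neg\exists r'\,I_\kappa(r')]\ \vee\ \exists r'\,[I_\kappa(r')\wedge2r=r'+1],\\
I_{j+1}(r)\ &\leftarrow\ I_j(r)\qquad(1\le j<\kappa),\\
O\ &\leftarrow\ \exists s,l,r\,[s=s_0\wedge l=0\wedge I_1(r)\wedge W(s,l,r)].
\end{aligned}
$$

By induction, $I_1^n=\{1-2^{-\lceil n/\kappa\rceil}\}$ for $n\ge1$. This point lies in $\Gamma_{n-1}$, because $N_{n-1}\ge2^n$.

At $n=\kappa m-1\ge3p+2$, the clock holds $1-2^{-m}$, and $W^n$ is correct on the corresponding configuration. Hence $O^{\kappa m}$ holds exactly when $\beta_m=1$.

Apply Lemma 3 and Theorem 1, and let $c'$ be the number of stages per round. Put $c=c'\kappa$. We obtain a state $x^*$ from which, at horizon $cm$, both players get $\delta_{\kappa m}/2$ if $\beta_m=1$ and $-\delta_{\kappa m}/2$ otherwise. Let the rational number $K'>0$ exceed every payoff attainable from $x^*$ at any horizon.

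**Step 2: The first stage.** Add a known initial state with two actions. *In* pays the principal $1$ and leads to $x^*$. *Out* leads to the first state of a deterministic cycle of $c$ new states. On this cycle, the receiver gets $K'$ at the first state and $-K'$ at the last, and all other rewards are zero.

If $c$ does not divide $T-1$, then *out* pays the receiver $K'$. It is strictly optimal, and the principal gets $0$.

If $T-1=cm$, then *out* pays the receiver $0$. When $\beta_m=1$, he strictly prefers *in*, and the principal gets $1+\delta_{\kappa m}/2$. When $\beta_m=0$, he strictly prefers *out*, and the principal gets $0$. This proves (ii). ∎
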